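\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal F_{r,A}}
\newcommand{\Risk}{\mathcal R_n}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Density Estimation via Adaptive Partitioning without an $L_2$ Bound:
A Curse of Dimensionality for the Sieve MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a density on the unit cube of $\mathbb R^p$ is within Hellinger
distance $AI^{-r}$ of a histogram on a binary partition of size $I$, for every
$I$. Liu and Wong proved that, if the density is also square integrable, the
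sieve maximum likelihood estimator has squared error $n^{-2r/(2r+1)}$ up to
logarithms, whatever the dimension. We show that this fails when no bound on
the $L_2$ norm is imposed, although other estimators keep the rate. We consider
the worst-case squared Hellinger risk for $p\ge2$, with the best deterministic
partition size. For $r\le1/2$ it decays polynomially, with an exponent between
$r^{p+3}/21$ and $2r(2r/(2r+1))^{p-1}$, which is exponentially small in $p$.
For $r>1/2$ it equals $n^{-(2r-1)/(2r)+o(1)}$ in all sufficiently high
dimensions, and in every dimension $p\ge3$ if $r\ge1$. For $r<1/2$ the risk
remains at least $n^{-2r(2r/(2r+1))^{p-1}-o(1)}$ even if an oracle chooses the
size $I\le n$ after seeing the data.
\end{abstract}

\section{Introduction}
A histogram whose cells are learned from the sample can spend its resolution
where the density needs it. Liu and Wong \cite{LW1} gave a theory for the most
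direct estimator of this kind, which maximizes the likelihood over all
histograms produced by a given number of midpoint cuts. The exponent of their
convergence rate is free of the dimension. This paper asks how far that
conclusion extends. We find that good approximation by the sieve is not enough
for it: the maximization of the likelihood can by itself bring back the curse of
dimensionality, in a form more severe than the classical one.

\subsection{Approximation and dimension}
Under smoothness assumptions, the exponent of the optimal rate in dimension $p$
decreases like $1/p$ \cite{Stone}. Liu and Wong replace smoothness by an
approximation index $r$: histograms with $I$ cells should come within Hellinger
distance $AI^{-r}$ of the true density $f$. Their Theorem 2.1 gives the
Hellinger rate
\begin{equation}\label{eq:LW}
n^{-\frac r{2r+1}}(\log n)^{\frac12+\frac r{2r+1}}
\qquad\text{for}\qquad I\asymp(n/\log n)^{\frac1{2r+1}} .
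\end{equation}
The theorem has a second hypothesis, $\int f^2<\infty$. It is used once, to pass
from Hellinger to Kullback--Leibler approximation by an inequality of Wong and
Shen \cite{WS}, and the $L_2$ norm enters only through its logarithm. The
hypothesis is not needed for the statistical problem, since estimators built
from robust tests attain the rate $n^{-r/(2r+1)}$ without it (Remark
\ref{rem:tests}). It is therefore natural to suspect that it is a technicality.

\subsection{Earlier work}
The analysis of \cite{LW1} was extended to posterior distributions in
\cite{LW2}, and both were developed further by Liu, Li and Wong \cite{LLW}.
Risk bounds for partitions selected by penalized likelihood, with a bias term of
Kullback--Leibler type, are given in \cite{BBM,BSRM}. Selection by tests yields
a Hellinger bias term \cite{Birge,BB}. Recently Kaji \cite{Kaji} characterized
when the Hellinger distance controls the Kullback--Leibler divergence, and used
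this to weaken the sufficient conditions in the rate theorem for sieve MLEs.
These are upper bounds on the error. They do not say what the estimator does
when its Kullback--Leibler bias is large.

Several negative results are related to ours. Maximum likelihood can be
suboptimal over classes of large entropy \cite{BM}, and it is sensitive to small
departures from a parametric model \cite{Birge,Brouwer}. Regression trees suffer
from the dimension on additive models, which they approximate poorly
\cite{TAY}. In our setting the sieve has small entropy and approximates well,
and on any one fixed partition the histogram is robust in Hellinger distance
\cite{Brouwer}. The loss comes entirely from the choice of the partition.

\subsection{Contribution of the paper}
We study the sieve MLE over all densities with given $r$ and $A$, in dimension
$p\ge2$, and find a transition at $r=1/2$. Above it, and in high enough
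dimension, the worst-case rate is exactly the one that \eqref{eq:LW} assigns to
the index $r-1/2$, up to a factor $n^{o(1)}$. At and below it, the exponent of
the worst-case rate is positive but exponentially small in $p$. We also exhibit
a single density of index $r$ for which \eqref{eq:LW} fails by a power of $n$
along a subsequence. Thus square integrability cannot be deleted from the
theorem of Liu and Wong.

The lower bound rests on a hierarchy of very thin plates of small mass. The
likelihood rewards isolating a plate, and a plate that has been cut in two must
be isolated twice. The plates are placed so that, at each step, only one
direction avoids cutting them. The estimator is thereby led to divide the cube
into so many blocks that a simple oscillation of the density is no longer worth
fitting in any of them. That axis-parallel objects can be arranged so that cuts
fragment them is familiar from binary space partitions \cite{PY}.

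Section \ref{sec:main} defines the estimator and states the results. Section
\ref{sec:proof} proves the main lower bound. Section \ref{sec:appl} applies it
to a fixed density and to the worst-case risk. Section \ref{sec:upper} proves
the upper bounds.

\section{The estimator and its convergence rate}\label{sec:main}
Let $Y_1,\dots,Y_n$, $n\ge2$, be independent with density $f$ and law $P$ on
$\Omega=[0,1)^p$. Write $\mu$ for Lebesgue measure, $N(B)$ for the number of
observations in $B$, and $\rho^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$.

\subsection{Binary partitions}
A \emph{box} is a product of half-open dyadic intervals. The \emph{depth} of a
box $B$ is $\log_2(1/\mu(B))$. A \emph{cut} bisects a box along one coordinate.
A \emph{binary partition} $T$ of a box is the result of finitely many successive
cuts, and $|T|$ is its number of cells. We identify $T$ with a tree that
generates it, and speak of its nodes and leaves. A box has at most $(4p)^I$
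binary partitions of size $I$. The restriction of $T$ to a smaller box is a
binary partition with at most $|T|$ cells. We say that $T$ \emph{resolves} a
function if the function is constant on each cell.

Let $\Theta_I$ be the set of densities resolved by a binary partition of
$\Omega$ of size $I$. These sets increase with $I$, and members of $\Theta_I$
are bounded by $2^{I-1}$. For $r,A>0$ put
\[
\F=\Big\{f:\ \min_{g\in\Theta_I}\rho(f,g)\le AI^{-r}\text{ for all }I\ge1\Big\}.
\]

\subsection{The sieve MLE}
Let $\hat f_T$ and $f_T$ take the values $N(R)/(n\mu(R))$ and $P(R)/\mu(R)$ on
each cell $R$ of $T$. The sieve MLE $\hat f_{n,I}$ maximizes
$\sum_i\log g(Y_i)$ over $g\in\Theta_I$. It equals $\hat f_{\hat T}$ for a
binary partition $\hat T$ of size $I$. Our results hold for any measurable way
of breaking ties. The worst-case risk is
\[
\Risk(I)=\sup_{f\in\F}\EE_f\,\rho^2(\hat f_{n,I},f).
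\]

\subsection{Main results}
Throughout the paper $p\ge2$, $r>0$ and $A>0$ are fixed, and
\begin{equation}\label{eq:sigma}
s=2r,\qquad
\sigma=\max\Big\{s-1,\ s\Big(\frac s{s+1}\Big)^{p-1}\Big\}\in(0,s).
\end{equation}
The sieve $\Theta_J$ contains a density with squared error $O(J^{-s})$. The
first theorem shows that maximum likelihood may not get below roughly
$J^{-\sigma}$, however large the sample.

\begin{theorem}\label{th:lower}
Let $\epsilon>0$. For every sufficiently large integer $J$ there is a bounded
density $f\in\F$, with $f\ge1/2$, such that for all $n\ge J^{s+\epsilon}$,
\begin{equation}\label{eq:lower}
\PP_f\Big(\min_{I\le J}\rho^2(\hat f_{n,I},f)\ge J^{-\sigma-\epsilon}\Big)
\ge1-\frac2n .
\end{equation}
\end{theorem}

The minimum is inside the probability, so the bound covers every rule for
selecting a size $I\le J$, including penalization and cross-validation. If
$r<1/2$ we may take $J=n$. Then no choice of $I\le n$ gives a squared error
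below $n^{-2r(2r/(2r+1))^{p-1}-\epsilon}$, except with probability $2/n$.

\begin{theorem}\label{th:risk}
As $n\to\infty$, $\inf_{I\ge1}\Risk(I)\ge n^{-\sigma/(1+\sigma)-o(1)}$. In the
other direction, with $C$ depending only on $p,r,A$:
\begin{enumerate}
\item[(a)] If $r>1/2$, then $\Risk(I)\le C(I^{1-2r}+I\log n/n)$ for all $I$.
Hence
\[
\inf_I\Risk(I)=n^{-\frac{2r-1}{2r}+o(1)}\qquad\text{whenever}\qquad
\Big(\frac{2r}{2r+1}\Big)^{p-1}\le\frac{2r-1}{2r}.
\]
This condition holds for all large $p$, and for all $p\ge3$ if
$r\ge(1+\sqrt5)/4$.
\item[(b)] If $r\le1/2$, then
$\Risk(\lfloor n^{1/9}\rfloor)\le Cn^{-r^{p+3}/21}$.
\end{enumerate}
\end{theorem}

At $r=1/2$, for instance, the best exponent lies between $2^{-p}/168$ and
$2^{1-p}$, whereas the square of \eqref{eq:LW} has exponent $1/2$.

\begin{corollary}\label{cor:fixed}
Let $\epsilon>0$ and let $J_n\to\infty$ be integers with
$J_n^{s+\epsilon}\le n$ for large $n$. There is a density $f\in\F$, not
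depending on $n$, with
\[
\limsup_{n\to\infty}\
\PP_f\Big(\min_{I\le J_n}\rho^2(\hat f_{n,I},f)\ge J_n^{-\sigma-\epsilon}\Big)=1.
\]
\end{corollary}

Take for $J_n$ the size in \eqref{eq:LW}, and $\epsilon<\min(1,s-\sigma)$. Then
the rate \eqref{eq:LW} fails for this $f$ by a power of $n$.

\begin{remark}\label{rem:tests}
The loss is due to the estimator. Consider countably many models $S_m$ whose
square roots lie in linear spaces of dimensions $D_m$, and weights with
$\sum_me^{-\Delta_m}\le1$. Birg\'e \cite{Birge} constructs an estimator whose
squared Hellinger risk at every density $f$ is at most
$C\inf_m\{\rho^2(f,S_m)+(D_m+\Delta_m)/n\}$. With one model for each binary
partition $T$ and $\Delta_T=|T|\log(8p)$, this is $O(n^{-2r/(2r+1)})$ uniformly
on $\F$. We do not use this fact in the proofs.
\end{remark}

\begin{remark}
There is no conflict with \cite{LW1}. The $L_2$ norms of the densities in
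Theorem \ref{th:lower} grow exponentially with $J$, and Corollary
\ref{cor:fixed} does not provide a square integrable density. Our bounds also
leave a gap. We determine the exact exponent only under the condition in Theorem
\ref{th:risk}(a). For $r=1/2$ we determine it up to an absolute factor, and for
$r<1/2$ we only place the base of its exponential decay between $r$ and
$2r/(2r+1)$.
\end{remark}

\section{Proof of Theorem \ref{th:lower}}\label{sec:proof}
Write points of $\Omega$ as $(u,v,z_1,\dots,z_{p-2})$ and let
$H_i=\{u<2^{-i}\}$. Call a density $b$ \emph{admissible} if it belongs to some
$\Theta_I$, is constant on some $H_i$, and satisfies $\min b>1/2$ and
$\min_{g\in\Theta_K}\rho(b,g)<AK^{-r}$ for all $K$. The uniform density is
admissible, so the theorem is a special case of the following statement.

\begin{proposition}\label{prop:main}
Let $b$ be admissible and $\epsilon>0$. For all large $J$ there is an admissible
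$f$ that satisfies \eqref{eq:lower} for all $n\ge J^{s+\epsilon}$. Moreover
$\rho(f,b)\to0$ as $J\to\infty$.
\end{proposition}

Section \ref{sub:gain} collects inequalities for the likelihood of a partition,
and Section \ref{sub:constr} constructs $f$. In Section \ref{sub:price} we show
that one component of $f$ absorbs almost all the cuts, and so fixes the price of
a cut elsewhere. In Section \ref{sub:force} we show that, at this price, the
plates dictate the partition. Section \ref{sub:end} computes the resulting
error.

\subsection{The gain of a cut}\label{sub:gain}
For $x,y\ge0$ let
$\phi(x,y)=x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}$, with $0\log0=0$. Under a
finite measure $\nu$, the \emph{gain} of cutting a box into halves $R_0,R_1$ is
$\phi(\nu(R_0),\nu(R_1))$. The gains of a binary partition $W$ of a box $B$ add
up to
\[
S_\nu(W)=\sum_{R\in W}\nu(R)\log\frac{\nu(R)}{\mu(R)}
-\nu(B)\log\frac{\nu(B)}{\mu(B)} .
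\]
Thus $\hat T$ maximizes $S_N$ among binary partitions of $\Omega$ with at most
$I$ cells. In Sections \ref{sec:proof} and \ref{sec:appl}, gains refer to $N$
unless we say otherwise. We have
\begin{gather}
0\le\phi(x,y)\le\min\{(x+y)\log2,\ 2(\sqrt x-\sqrt y)^2\},\label{eq:phi}\\
|\phi(x,y)-\phi(x',y')|\le C\sqrt{x+y+x'+y'}\,
\big(|\sqrt x-\sqrt{x'}|+|\sqrt y-\sqrt{y'}|\big).\label{eq:lip}
\end{gather}
The second bound in \eqref{eq:phi} follows from $\phi\le(x-y)^2/(x+y)$. For
\eqref{eq:lip}, note that the gradient of $(x,y)\mapsto\phi(x^2,y^2)$ is
$O(\sqrt{x^2+y^2})$.

If $T$ resolves a function $g\ge0$, then
\begin{equation}\label{eq:proj}
\rho^2(f,f_T)\le2\int(\sqrt f-\sqrt g)^2 .
\end{equation}
This is standard. On a cell where $\sqrt f$ has mean $m$, the mean of
$(\sqrt f-\sqrt{f_T})^2$ is $2\sqrt{f_T}(\sqrt{f_T}-m)\le2(f_T-m^2)$, which is
twice the variance of $\sqrt f$.

\begin{lemma}\label{lem:count}
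Let $\mathcal C$ consist of all axis-parallel rectangles and at most $n$ further
fixed sets. With probability at least $1-1/n$,
\[
|\sqrt{N(R)}-\sqrt{nP(R)}|\le C\sqrt{\log n}\qquad\text{for all }R\in\mathcal C,
\]
where $C$ depends only on $p$.
\end{lemma}
\begin{proof}
Let $P_n=N/n$ and let $\mathbb S$ be the shatter coefficient of $\mathcal C$. By
the relative deviation inequalities of Vapnik and Chervonenkis
\cite[Theorem 5.1]{BBL}, each of $\sup_{\mathcal C}(P-P_n)/\sqrt P$ and
$\sup_{\mathcal C}(P_n-P)/\sqrt{P_n}$ is at most
$2\sqrt{\log(4\mathbb S(2n)/\delta)/n}$ with probability at least $1-\delta$.
Take $\delta=1/(2n)$ and use $\mathbb S(2n)\le(2n+1)^{2p}+n$.
\end{proof}

On this event $N(R)\le2nP(R)+C\log n$, and $N(R)\sim nP(R)$ when
$\log n=o(nP(R))$. By \eqref{eq:phi}, any two rectangles also satisfy
\begin{equation}\label{eq:noise}
\phi(N(R_0),N(R_1))\le4n\big(\sqrt{P(R_0)}-\sqrt{P(R_1)}\big)^2+C\log n .
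\end{equation}

For $f>0$, a set $D$ and a function $g\ge0$, put
\[
\LL_D(g)=\sum_{Y_i\in D}\log\frac{g(Y_i)}{f(Y_i)}-n\int_D(g-f).
\]

\begin{lemma}\label{lem:lik}
Let $f>0$ and fix at most $n^2$ pairs $(B,D)$, where $B$ is a box and
$D\subset B$. With probability at least $1-1/n$, we have
$\LL_D(\hat f_W)\le C|W|\log n$ for every pair and every binary partition $W$ of
$B$. Here $C$ depends only on $p$.
\end{lemma}
\begin{proof}
For fixed $g$ and $x=\int_D(g-f)$ we have
$\EE e^{\LL_D(g)}=(1+x)^ne^{-nx}\le1$. For given $B$ and $|W|=m$, the histogram
$\hat f_W$ lies in a fixed set of at most $(4p(n+1))^m$ functions. Apply
Markov's inequality and sum over functions, sizes and pairs.
\end{proof}

\subsection{Construction of the density}\label{sub:constr}
\emph{Parameters.} Fix an integer $\kappa$ with $\sqrt\kappa\ge3s+7$, to be
chosen in Section \ref{sub:end}. For $0\le d\le p-2$ let
\[
x_d=\min\Big\{(1+s)\big((1+1/s)^d-1\big),\ \frac1{(s-1)_+}\Big\},\qquad
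h_d=\lfloor(\kappa-\sqrt\kappa)x_d\rfloor,
\]
with $1/0=\infty$. Put $h=h_{p-2}$ and $\Gamma=h+(1+s)\kappa$. The integers
$1\le j\le h$ are called \emph{levels}; there are none if $p=2$. If
$h_{d-1}<j\le h_d$, put $d(j)=d$ and $q_j=h_d-j+1$. The inequalities
$(s-1)x_d\le1$ and $s(x_d-x_{d-1})\le x_{d-1}+1+s$ give
\begin{equation}\label{eq:exp}
s\max(\kappa+j,q_j)\le j+(1+s)\kappa-\sqrt\kappa+s .
\end{equation}

Let $w$ be the least power of two with $w^{\Gamma-1}\ge J^s$, and assume
$n\ge w^{\Gamma+1}$. In the rest of Section \ref{sec:proof}, constants may depend
on $p,r,A,b,\kappa$. Limits are taken as $J\to\infty$, uniformly in $n$ and $I$.
Define
\begin{gather*}
k=w^\kappa,\qquad a=(k^{-s}/w)^{1/2},\qquad
\lambda_j=w^{-j}k^{-1-s}\quad(0\le j\le h),\\
m_j=kw^{j-1}(\log_2w)^j,\qquad K_j=w^{2+\max(\kappa+j,q_j)}\quad(1\le j\le h).
\end{gather*}
Then $k=o(J)$, and
\begin{equation}\label{eq:par}
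w^4\lambda_j\le w^{-3}K_j^{-s},\qquad\qquad
k^{-s}\log w=o(I^{1-s})\quad\text{for }1\le I\le J .
\end{equation}
The first relation follows from \eqref{eq:exp}. The second is clear for $s\le1$.
For $s>1$ it follows from
$J^{s-1}\le w^{(s-1)\Gamma/s}\le k^sw^{-\sqrt\kappa/s}$.

\medskip\noindent\emph{The reservoir.} Let $E=H_{k/16}$. Let $\beta\ge0$ vanish
outside $E$, be constant on each $H_i\setminus H_{i+1}$ and on $H_J$, and satisfy
\[
\int_{H_i}\beta=i^{-s}/w\qquad(k/16\le i\le J).
\]

\medskip\noindent\emph{The towers.} Let $b$ be constant on $H_{i_0}$. For each
$\ell=0,\dots,h$ we build a tower of height $\ell$ in
$H_{i_0+\ell}\setminus H_{i_0+\ell+1}$. We describe one tower, and omit $\ell$
from most of the notation.

Let $U_\ell=[2^{-i_0-\ell-1},2^{-i_0-\ell})$ and
$\mathcal Z_\ell=\{[0,1)^{p-2}\}$. For $j=\ell,\dots,1$, let $U_j'$ be the left
half of $U_j$ and $U_{j-1}$ its right half, and let
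$V_j=[2^{-j-2},2^{-j-1})$. Divide each $Z\in\mathcal Z_j$ along $z_{d(j)}$ into
$w$ equal \emph{slices}, labelled $\alpha=0,\dots,w-1$ in order. These slices
form $\mathcal Z_{j-1}$. The label, as a function of $z$, depends only on
$z_{d(j)}$ and is constant on dyadic intervals of length $w^{-q_j}$.

Divide $U_j'$ into $w$ equal intervals, numbered from $0$, and let
$U_{j,\alpha}$ be the initial segment of length $2^{-m_j}$ of interval number
$\alpha$. Define $V_{j,\alpha}\subset V_j$ in the same way. A slice
$Z\in\mathcal Z_{j-1}$ with label $\alpha$ carries one \emph{plate of level $j$},
namely
\[
U_{j,\alpha}\times[\tfrac14,\tfrac34)\times Z\quad(\alpha\text{ even}),\qquad
U_j\times V_{j,\alpha}\times Z\quad(\alpha\text{ odd}).
\]
Let $e_j^\ell$ be the density that spreads mass $w^{-(\ell-j+1)}$ uniformly on
each of these plates. Finally, let $\psi^\ell=(-1)^{\lfloor kv\rfloor}$ where
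$u\in U_0$ and $v\ge1/2$, and $\psi^\ell=0$ elsewhere.

\medskip\noindent\emph{The density.} With $\psi=\sum_\ell\psi^\ell$, set
\begin{equation}\label{eq:f}
f=\theta b+\beta+a\psi+\sum_{\ell=0}^h\sum_{j=1}^\ell w^4\lambda_je_j^\ell ,
\end{equation}
where $\theta=1-o(1)$ makes $\int f=1$. Let $c_0$ be the value of $\theta b$ on
$H_{i_0}$. Call the sets where $(u,v)$ lies in
$U_j'\times[\frac14,\frac34)$, in $U_j\times V_j$ or in $U_0\times[\frac12,1)$
\emph{zones}. The zones of all the towers are disjoint from one another and from
$E$, and they do not depend on $J$. In particular $f$ is constant on each plate.

\begin{lemma}\label{lem:adm}
For large $J$ the density $f$ is admissible, and $\rho(f,b)\to0$.
\end{lemma}
\begin{proof}
Start from a binary partition with $O(1)$ cells that has $H_{i_0+h+1}$ as a cell
and resolves $b$ and the indicators of the zones. From there the other terms of
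\eqref{eq:f} can be treated separately.
\begin{itemize}
\item Resolving $\psi$ takes $O(k)$ cuts.
\item Resolving level $j$ in all the towers takes at most
$Cw(m_j+w^{q_j})\le K_j$ cuts. In each tower, first isolate the $w$ cross-sections
in the $(u,v)$-plane, and then slice each of them along $z_{d(j)}$.
\item Resolving $\beta$ outside $H_i$ takes at most $i$ cuts, and $J$ cuts
resolve it everywhere.
\end{itemize}
Let $K\ge K_*$, where $K_*$ is a large constant. Spend $\lfloor K/4\rfloor$ cuts
on $\beta$, resolve $\psi$ if this takes at most $K/4$ cuts, and resolve each
level with $K_j\le K/(4h)$. Let $g$ be $f$ with the unresolved parts deleted. A
deleted nonnegative term adds at most its mass to $\int(\sqrt f-\sqrt g)^2$, and
$a\psi$ adds $O(a^2)$. By the definitions and \eqref{eq:par}, each such
contribution is $O(K^{-s}/w)$. By \eqref{eq:proj}, the strict approximation
inequality holds for all $K\ge K_*$ once $J$ is large.

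Clearly $\rho(f,b)\to0$, so for $K<K_*$ the inequality is inherited from $b$.
Finally, $f$ is constant on $H_J$ and $\min f\ge\theta\min b-a>1/2$.
\end{proof}

\subsection{The price of a cut}\label{sub:price}
Fix $I$ with $k/8\le I\le J$. Write $\hat f=\hat f_{n,I}=\hat f_{\hat T}$ and
\[
\lambda=I^{-s}/w\ \ge\ w^{-\Gamma}=\lambda_h .
\]
Since $n\ge w^{\Gamma+1}$, we have $\log n=o(n\lambda)$. By \eqref{eq:par},
$a^2\log w=o(\lambda I)$. Call level $j$ \emph{light} if
$w^4\lambda_j\le\lambda/w$, and let $F$ be the union of all plates of light
levels. Then $P(F)=O(\lambda/w)$ and $P(E)=O(a^2)$. A level that is not light has
$K_j^s\le I^s/w$ by \eqref{eq:par}, so $K_j=o(I)$.

From now on we work on the events of Lemmas \ref{lem:count} and \ref{lem:lik}. In
Lemma \ref{lem:count}, the further sets are $\{\psi=1\}$, $\{\psi=-1\}$ and the at
most $h+1$ possible sets $F$. In Lemma \ref{lem:lik}, the pairs are
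$(\Omega,\Omega\setminus(E\cup F))$ and all the pairs $(Q,Q)$ and
$(Q,Q\setminus G)$ that can occur in Section \ref{sub:force}, in any tower. There
are $O(w^{h+2})$ of them. These events do not depend on $I$, and they hold
together with probability at least $1-2/n$.

\begin{lemma}\label{lem:chain}
Some $H_{i^*}$ with $i^*\ge3I/4$ is a leaf of $\hat T$. Let $Q$ be a node of
$\hat T$ disjoint from $E$, let $W$ be its subtree, and let $W'$ be any binary
partition of $Q$. Then
\begin{align}
S_N(W)-S_N(W')&\ge\tfrac12n\lambda\,(|W|-|W'|)&&\text{if }|W'|\le|W|,
\label{eq:buy}\\
S_N(W)-S_N(W')&\ge-Cn\lambda\,|W'|&&\text{if }|W'|\le I/5.\label{eq:sell}
\end{align}
\end{lemma}
\begin{proof}
Put $N_i=N(H_i\cap E)$. By Lemma \ref{lem:count},
\begin{equation}\label{eq:Ni}
N_i=N(H_i)=(1+o(1))\,n\lambda\,(I/i)^s\qquad(I/2\le i\le I).
\end{equation}

We first bound the likelihood of the observations in $E$ from below. Obtain $g$
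from $f$ by deleting $a\psi$ and the light levels, and averaging over $H_{i_1}$.
By the counts in the proof of Lemma \ref{lem:adm}, we can take $i_1=I-o(I)$,
$i_1<I$, so that $g$ is resolved with $I$ cells. As $\int g\le1$, we have
$\sum_i\log(\hat f/g)(Y_i)\ge0$. With $D=\Omega\setminus(E\cup F)$,
\begin{align*}
\sum_{Y_i\in D}\log(\hat f/f)(Y_i)&\le CI\log n+nP(E\cup F),\\
\sum_{Y_i\in D}\log(f/g)(Y_i)&\le\frac a{c_0}\sum_i\psi(Y_i)\le Cna^2+C\log n,\\
\sum_{Y_i\in F}\log(\hat f/g)(Y_i)&\le N(F)\,I\log2 .
\end{align*}
The first line uses Lemma \ref{lem:lik}, the second uses Lemma \ref{lem:count},
and the third uses $\hat f\le2^{I-1}$ and $g\ge1/2$. All three bounds are
$o(n\lambda I)$. For $y\in E$, the definition of $\beta$ gives
$\log_2g(y)\ge\#\{0\le i\le i_1:y\in H_i\}-C\log w$. Since
$N(E)\log w=o(n\lambda I)$, we obtain
\begin{equation}\label{eq:Elow}
\sum_{Y_i\in E}\log_2\hat f(Y_i)\ge\sum_{i=0}^{I-1}N_i-o(n\lambda I).
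\end{equation}

Next we bound the same sum from above. Since $\hat f$ is a density resolved by
$\hat T$, the sum $\sum_{Y_i\in E}\log\hat f(Y_i)$ is at most the total gain of
$\hat T$ under the measure $N(\cdot\cap E)$. Let $\mathcal C_i$ be the set of
nodes of $\hat T$ that have $u$-side $[0,2^{-i})$ and are cut along $u$. Its
members are disjoint, and it is empty for $i\ge I$. Every other cut satisfies
$P(R_0\cap E)=P(R_1\cap E)$, so it gains $O(\log n)$ by \eqref{eq:noise}. Using
\eqref{eq:phi} and $\sum_i|\mathcal C_i|\le I$, we get
\begin{equation}\label{eq:Eup}
\sum_{Y_i\in E}\log_2\hat f(Y_i)\le
\sum_{i=0}^{I-1}\Big[N_I+\sum_{R\in\mathcal C_i}\big(N(R\cap E)-N_I\big)\Big]
+o(n\lambda I).
\end{equation}
The $i$th bracket is at most $N_i$.

Fix $\delta\in(0,1/4]$ with $(1-\delta)^{-s}\le3/2$. If $(1-\delta)I\le i<I$, then
any half of $H_i$ in a direction other than $u$ contains at most
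$(3/4+o(1))n\lambda<N_I$ observations. For such $i$ the bracket is therefore at
most $N_I$, unless $H_i\in\mathcal C_i$. Let $i^*$ be the least $i$ with
$H_i\notin\mathcal C_i$. Then $H_{i^*}$ is a node, and no later $H_i$ is. If
$i^*\le(1-\delta)I$, the sum of the brackets falls short of $\sum_{i<I}N_i$ by at
least
\[
\sum_{(1-\delta)I\le i<I}(N_i-N_I)\ge c\,n\lambda I ,
\]
so \eqref{eq:Eup} contradicts \eqref{eq:Elow}. Hence $i^*>(1-\delta)I$.

By \eqref{eq:Ni}, cutting $H_i$ along $u$ gains between
$(1-o(1))n\lambda\log2$ and $Cn\lambda$ when $I/2\le i<I$. Suppose that $H_{i^*}$
is not a leaf. Its own cut gains $O(\log n)$, and every cut below it gains at
most $(3/4+o(1))n\lambda\log2$. Replacing these cuts by equally many cuts of
$H_{i^*},H_{i^*+1},\dots$ along $u$ would increase $S_N$. So $H_{i^*}$ is a leaf.

For \eqref{eq:buy}, compare $\hat T$ with the tree in which $W'$ replaces $W$ and
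the chain $H_0,H_1,\dots$ is prolonged by $|W|-|W'|$ cuts. For \eqref{eq:sell},
replace $W$ by $W'$ and shorten the chain by $|W'|$ cuts. Both trees have at most
$I$ cells.
\end{proof}

\subsection{The plates dictate the partition}\label{sub:force}
Let $\ell\le h$ be the least nonnegative integer with $\lambda_\ell\le\lambda$,
and consider the tower of height $\ell$. If $\ell\ge1$, each of its plates has
probability at least $w^3\lambda_\ell\ge w^2\lambda$. None of its levels is
light, so $wm_j\le K_j=o(I)$ for $j\le\ell$.

A \emph{clean block of level $j$}, where $0\le j\le\ell$, is a box
$U_j\times[0,1)\times Z$ such that $Z\in\mathcal Z_j$ is reached from
$\mathcal Z_\ell$ through even labels only. It meets no plate of a level above
$j$.

\begin{lemma}\label{lem:force}
Every clean block is a node of $\hat T$, and those of level $0$ are leaves.
\end{lemma}
\begin{proof}
The clean block of level $\ell$ is $H_{i_0+\ell}\setminus H_{i_0+\ell+1}$, which
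is a node by Lemma \ref{lem:chain}. Let $j\ge1$. Suppose that
$Q=U_j\times[0,1)\times Z'$ is a node inside a clean block of level $j$, where
$Z'$ is a union of $t$ consecutive slices and $t\le w$ is a power of two. If
$t=1$, suppose that the label is even. We claim that
\begin{equation}\label{eq:claim}
Q\text{ is cut along }z_{d(j)}\text{ if }t\ge2,\text{ and along }u\text{ if }t=1.
\end{equation}
By induction this proves the first assertion. Let $W$ be the subtree at $Q$.

\smallskip\noindent\emph{Step 1: $W$ is small and fits well.} There is a binary
partition $W^*$ of $Q$ that resolves $f$ and has at most $(1+o(1))tm_j$ cells.
To see this, separate the $t$ slices. In each slice, isolate the plate of level
$j$ with at most $m_j+O(1)$ cuts, cutting first in its thin direction. Only
$O(1)$ of the resulting cells meet the zones of $\psi$ or of lower levels. On
each of these cells, $f$ is resolved with
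\[
O\Big(k+\sum_{i<j}w(m_i+w^{j-i})\Big)=o(m_j)
\]
cuts, as in Lemma \ref{lem:adm}.

The histogram $\hat f_{W^*}$ maximizes $\LL_Q$ among functions resolved by $W^*$,
so $\LL_Q(\hat f_{W^*})\ge\LL_Q(f)=0$. Therefore
\[
S_N(W)-S_N(W^*)=\LL_Q(\hat f)-\LL_Q(\hat f_{W^*})\le\LL_Q(\hat f)\le C|W|\log n .
\]
Combining this with \eqref{eq:buy}, \eqref{eq:sell} and $\log n=o(n\lambda)$, we
find
\begin{equation}\label{eq:small}
|W|\le(1+o(1))\,tm_j,\qquad\LL_Q(\hat f)\ge-Cn\lambda wm_j .
\end{equation}

\smallskip\noindent\emph{Step 2: every piece lies deep in the tree.} A
\emph{piece} is a nonempty intersection of a plate of level $j$ with a child of
$Q$. If $Q$ is a leaf, the pieces are its $t$ plates of level $j$. A piece $G$ is
a plate or exactly half of one, so $N(G)\sim nP(G)\ge n\lambda w^2/2$. Let
$\bar d(G)$ be the average, over the observations in $G$, of the depth of the
leaf containing the observation. On a leaf of depth $d$ we have $\hat f\le2^d$,
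while $f\ge w^4\lambda_j2^{m_j}$ on $G$. Applying Lemma \ref{lem:lik} to
$(Q,Q\setminus G)$ gives
\[
\LL_Q(\hat f)\le C|W|\log n
+N(G)\big[(\bar d(G)-m_j)\log2+C\log w\big]+nP(G).
\]
With \eqref{eq:small}, this yields
\begin{equation}\label{eq:deep}
\bar d(G)\ge(1-o(1))\,m_j .
\end{equation}
Since $Q$ has depth $O(\log w)=o(m_j)$, it is not a leaf.

\smallskip\noindent\emph{Step 3: different pieces need different nodes.} Summing
over the internal nodes $R$ of $\hat T$, we have
\[
\sum_G\bar d(G)=\sum_R\sum_G\frac{N(R\cap G)}{N(G)} .
\]
Nodes of depth at most $\operatorname{depth}(Q)+3p\log_2w$ contribute
$O(t\log w)$ in all. Let $R$ be a deeper node that meets $Q$. It lies in one
child of $Q$, and one of its sides is at most $w^{-3}$ times as long as the
corresponding side of $Q$. The plates of level $j$ in $Q$ have distinct labels,
so there are three cases.
\begin{itemize}
\item If it is the $u$-side, $R$ meets at most one even piece and covers a
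fraction $O(w^{-3})$ of each odd piece.
\item If it is the $v$-side, the same holds with even and odd exchanged.
\item If it is a $z$-side, $R$ covers a fraction $O(w^{-2})$ of every piece.
\end{itemize}
When the covered fraction of $G$ is $O(w^{-2})$, Lemma \ref{lem:count} gives
$N(R\cap G)/N(G)=O(w^{-2})$. There are at most $2w$ pieces, so $R$ contributes at
most $1+O(1/w)$. Thus $\sum_G\bar d(G)\le(1+o(1))|W|+O(t\log w)$. By
\eqref{eq:small} and \eqref{eq:deep}, there are at most $(1+o(1))t$ pieces.

A cut of $Q$ along $u$ halves every odd plate, and a cut along $v$ halves every
even plate. A cut along $z_d$ halves every plate, unless $d=d(j)$ and $t\ge2$. So
any cut other than the one in \eqref{eq:claim} produces at least $3t/2$ pieces.
This proves \eqref{eq:claim}.

\smallskip\noindent\emph{Step 4: the bottom blocks.} On a clean block $Q$ of level
$0$ we have $f=c_0+a\psi$. The halves of a box $R\subset Q$ have equal
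probability, unless the cut is along $v$ and the $v$-side has length $2/k$. In that
case
\[
\big(\sqrt{P(R_0)}-\sqrt{P(R_1)}\big)^2\le Ca^2\mu(R)\le Ca^2w^{-\ell}/k
=C\lambda_\ell/w=o(\lambda).
\]
By \eqref{eq:noise}, every cut inside $Q$ gains $o(n\lambda)$. Now \eqref{eq:buy}
with $W'=\{Q\}$ shows that $Q$ is a leaf.
\end{proof}

\subsection{The error of the estimator}\label{sub:end}
\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $k/8\le I\le J$. The clean blocks of level $0$ have total volume $2^{-\ell}$
times the length of $U_0$, which is bounded below by a constant. On each of them
$\hat f$ is constant, while $f$ takes each of the values $c_0\pm a$ on a quarter
of the block. Hence $\rho^2(\hat f,f)\ge ca^2$.

The same bound holds for $I<k/8$. A segment parallel to the $v$-axis across the
support of $\psi$ contains $k/4$ periods of $\psi$, and a member of $\Theta_I$ is
constant on at least half of these periods.

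Now $a^2=w^{-s\kappa-1}$ and $w\le2J^{s/(\Gamma-1)}$. As $\kappa\to\infty$, we have
$\Gamma/\kappa\to1+s+x_{p-2}=s^2/\sigma$. Choose $\kappa$ so large that
\[
\frac{s(s\kappa+1)}{\Gamma-1}<\sigma+\epsilon,\qquad
\frac{s(\Gamma+1)}{\Gamma-1}<s+\epsilon .
\]
For large $J$ we then have $ca^2\ge J^{-\sigma-\epsilon}$, and
$n\ge J^{s+\epsilon}$ implies $n\ge w^{\Gamma+1}$. Lemma \ref{lem:adm} gives the
remaining assertions.
\end{proof}

\section{Application to a fixed density and to the worst-case risk}
\label{sec:appl}
From here on, constants depend only on $p$, $r$ and $A$.

\subsection{A fixed density}
\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Let $f^{(0)}=1$ and $n_0=1$. Obtain $f^{(i)}$ from Proposition \ref{prop:main}
with $b=f^{(i-1)}$, with $\epsilon/2$ in place of $\epsilon$, and with
$J=J_{n_i}$. Take $n_i>n_{i-1}$ so large that the proposition applies and
$\rho(f^{(i)},f^{(i-1)})\le2^{-i}/n_{i-1}$. The class $\F$ is closed for $\rho$,
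so the sequence has a limit $f\in\F$, and $\rho(f,f^{(i)})\le1/n_i$. The laws of
$n_i$ observations under $f$ and $f^{(i)}$ differ by at most $n_i^{-1/2}$ in total
variation. Since $J_{n_i}^{-\sigma-\epsilon}\ge1/n_i$, the claim follows along
$(n_i)$ from \eqref{eq:lower} and the triangle inequality.
\end{proof}

\subsection{Large partitions}
Theorem \ref{th:lower} does not cover very large sizes, so we show that these
overfit. This needs an argument, because cuts that close in on one observation
gain $\log2$ each and cost almost nothing in Hellinger distance.

\begin{lemma}\label{lem:var}
If $f=1$, $n$ is large and $I\ge\log^2n$, then
$\EE\rho^2(\hat f_{n,I},f)\ge c\min(I,n)/(n\log^2n)$.
\end{lemma}
\begin{proof}
Let $d_0=\lceil4p\log_2n\rceil$. A box of depth at least $d_0$ has a side of
length at most $n^{-4}$. So, with probability at least $1-p/n^2$, no such box
contains two observations. We work on this event. Remove from $\hat T$ the cuts of
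nodes of depth at least $d_0$, each of which gains at most $\log2$. The histogram
$\bar f$ on the remaining partition satisfies $\bar f\le2^{d_0}$, and
$\rho(\bar f,1)\le\rho(\hat f_{n,I},1)$ by Jensen's inequality. The elementary
bound
\begin{equation}\label{eq:KL}
x\log(x/y)-x+y\le C\big(1+\log^+(x/y)\big)(\sqrt x-\sqrt y)^2
\end{equation}
then gives
\begin{equation}\label{eq:varup}
S_N(\hat T)\le n\int\bar f\log\bar f+I\log2
\le Cnd_0\,\rho^2(\hat f_{n,I},1)+I\log2 .
\end{equation}

We build a competitor with cuts along $u$ only. Let $M$ be the largest power of
two not exceeding $\min(I/22,n/\log n)$. Divide $\Omega$ into $M$ equal slabs, and
bisect each slab. Then, twenty times in each slab, bisect whichever of the two
newest cells gives the larger gain. This makes $22M$ cells. Let $X\le20n$ be the
total gain of the $20M$ selected cuts.

Since $n/M\to\infty$, the multinomial central limit theorem shows that the gains
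of the finitely many candidate cuts in a slab converge jointly in law to
independent copies of $\chi_1^2/2$. The larger of two such copies has mean
$1/2+1/\pi>0.81$. By Fatou's lemma, $\EE X\ge16M$ for large $n$.

Use the remaining $I-22M$ cuts to bisect the cell containing $Y_1$ repeatedly. All
but at most $d_0$ of them gain $\log2$. Comparing with \eqref{eq:varup},
\[
Cnd_0\,\rho^2(\hat f_{n,I},1)\ge X-(22M+d_0)\log2 .
\]
Take expectations on the event, and use $22\log2<15.3$ and $d_0=o(M)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:risk}]
Let $\eta>0$ be small and $J=\lfloor n^{1/(1+\sigma)-\eta}\rfloor$. Since
$1+\sigma\ge s$, we have $J^{s+\epsilon}\le n$ for some $\epsilon\in(0,\eta)$. For
$I\le J$, Theorem \ref{th:lower} gives
$\Risk(I)\ge\frac12n^{-\sigma/(1+\sigma)-\eta}$. For $I>J$, Lemma \ref{lem:var}
gives $\Risk(I)\ge cn^{-\sigma/(1+\sigma)-\eta}/\log^2n$. Let $\eta\to0$.
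\end{proof}

\section{Upper bounds}\label{sec:upper}
Fix $f\in\F$, and for each $K$ choose $g_K\in\Theta_K$ with
$\rho^2(f,g_K)\le A^2K^{-s}$. Where $f>2^{K+1}$ we have
$f\le4(\sqrt f-\sqrt{g_K})^2$. Hence
\begin{equation}\label{eq:tail}
P(\log_2f>x)\le Cx^{-s}\qquad(x>0).
\end{equation}
This bound is integrable at infinity exactly when $r>1/2$, which explains the
transition.

\subsection{The case $r>1/2$}
\begin{proof}[Proof of Theorem \ref{th:risk}(a)]
Let $g=(1-I^{-s})g_I+I^{-s}\in\Theta_I$. Then $I^{-s}\le g\le2^I$ and
$\rho^2(f,g)\le CI^{-s}$. By \eqref{eq:KL} and \eqref{eq:tail},
\[
\int f\log(f/g)\le CI\rho^2(f,g)+C\int_{f>2^I}f\log f\le CI^{1-s}.
\]
The rest is the classical argument for countable models, as in \cite{BC}. The
estimator lies in a fixed set $\mathcal G$ of at most $(4p(n+1))^I$ densities.
Each $g'\in\mathcal G$ satisfies
$\EE\prod_i\sqrt{(g'/f)(Y_i)}\le e^{-n\rho^2(f,g')/2}$. Summing over
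$\mathcal G$ and using Jensen's inequality,
\[
\EE\Big[n\rho^2(\hat f_{n,I},f)+\sum_i\log(\hat f_{n,I}/f)(Y_i)\Big]
\le2\log|\mathcal G| .
\]
The sum is at least $\sum_i\log(g/f)(Y_i)$, whose mean is at least
$-CnI^{1-s}$. This proves the bound on $\Risk(I)$. The choice
$I\asymp(n/\log n)^{1/s}$ matches the lower bound when $\sigma=s-1$, which is the
stated condition. For $p=3$ the condition reads $s^2\ge s+1$.
\end{proof}

\subsection{The case $r\le1/2$}
Now the Kullback--Leibler divergence from $f$ to every $\Theta_I$ may be
infinite, and we must examine the partition itself. We show that the process of
Section \ref{sub:force} cannot go on indefinitely, because it runs out of
coordinates.

\begin{proposition}\label{prop:upper}
Let $r\le1/2$, let $I$ be large, and put $L=\lfloor I^{s^2r^p/18}\rfloor$. Let $T$
be a binary partition of $\Omega$ of size $I$ such that
$S_P(T)\ge S_P(T')-I^{-3}$ whenever $|T'|\le I$. Then
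$\rho^2(f,f_T)\le CL^{-s}$.
\end{proposition}
\begin{proof}
Let $T_0$ be the partition of $g_L$. For a leaf $R$ of $T$, let
$\Delta(R)=S_P(T_0|_R)$. This is the Kullback--Leibler divergence on $R$ from
$f_{T\vee T_0}$ to $f_T$, where $T\vee T_0$ is the common refinement, so it bounds
their squared Hellinger distance on $R$. The leaves of depth above $3L$ have total
volume at most $I2^{-3L}$. By \eqref{eq:tail} with $x=L$, their probability is
$O(L^{-s})$. Applying \eqref{eq:proj} to $T\vee T_0$, we get
\[
\rho^2(f,f_T)\le CL^{-s}+2\sum_{\operatorname{depth}(R)\le3L}\Delta(R).
\]
We assume that the last sum exceeds $1/L$ and derive a contradiction.

Since $\sum_{M\le I}1/(ML^2)<1/L$, there is an $M\le I$ such that $M$ leaves of
depth at most $3L$ have
\[
\Delta(R)\ge\gamma:=1/(ML^2)\ge I^{-2}.
\]
Call these $M$ leaves \emph{marked}. For a node $B$ of $T$, let $m(B)$ be the
number of leaves in $B$ and $t(B)$ the number of marked ones. If a binary
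partition $T'$ has at most $I-jL$ cells, among them $j$ marked leaves, then we can
refine those leaves by $T_0$. This shows that
\begin{equation}\label{eq:exch}
S_P(T)-S_P(T')\ge j\gamma-I^{-3}.
\end{equation}

\smallskip\noindent\emph{Step 1: sizes of subtrees.} Define the measure
$\nu_0(B)=\int_Bf\min(I,L+\log_2^+f)^s$. By \eqref{eq:tail},
$\nu_0(\Omega)\le L^s+C\log I\le2L$. A binary partition of a box $B$ with at most
$m\le I$ cells satisfies
\begin{equation}\label{eq:mass}
\sum_{R\text{ internal}}P(R)\le2m^{1-s}\nu_0(B)+m2^{-L}.
\end{equation}
Indeed, in a node of depth $d$, the set where $f\le2^{d-L}$ has probability at
most $2^{-L}$. Apart from these sets, a point $y$ is counted at most
$\min(m,1+L+\log_2^+f(y))$ times, and $s\le1$.

Fewer than $L$ internal nodes of $T$ have probability below $\gamma/(2L)$.
Otherwise we could undo $L$ of their cuts, from the bottom up, at a loss below
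$\gamma/2$. Marked leaves have probability at least $\gamma/L$ by \eqref{eq:phi},
so they would survive, contrary to \eqref{eq:exch}.

If $m=m(B)\ge2L$, the left side of \eqref{eq:mass} for the subtree at $B$ is
therefore at least $m\gamma/(4L)$. Since $2^{-L}\le\gamma/(8L)$, we conclude that
\begin{equation}\label{eq:size}
m(B)^s\le16ML^3\nu_0(B),\qquad\text{and in particular}\qquad I^s\le32ML^4 .
\end{equation}

\smallskip\noindent\emph{Step 2: typical leaves.} Put $t_1=L^4$ and, for
$1\le l\le p$,
\[
k_l=\lceil(L^8t_l^{2-s})^{1/s}\rceil,\qquad t_{l+1}=2k_lt_l,\qquad
\nu_l(B)=\int_B(\sqrt f-\sqrt{g_{k_l}})^2 .
\]
Then $t_{l+1}\le L^{9/s}t_l^{1/r}$, so $t_{p+1}\le L^{13r^{-p}/s}$ and
$L^5t_{p+1}\le I^s$. By \eqref{eq:size}, $M\ge2t_{p+1}$.

For each $l=0,\dots,p$, the maximal nodes with
$\nu_l(B)>2(p+1)\nu_l(\Omega)t(B)/M$ are disjoint, so they contain at most
$M/(2p+2)$ marked leaves. Call a marked leaf \emph{typical} if it lies in none of
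these nodes, for any $l$. There are at least $M/2$ typical leaves, and each of
their ancestors $B$ satisfies
\begin{equation}\label{eq:typ}
\nu_0(B)\le CL\,t(B)/M,\qquad\nu_l(B)\le Ck_l^{-s}\,t(B)/M\quad(1\le l\le p).
\end{equation}

\smallskip\noindent\emph{Step 3: cuts follow the approximations.} Let
$1\le l\le p$, and let $B$ be an ancestor of a typical leaf with
$4L<t(B)\le t_l$. Suppose that $B$ is cut along coordinate $i$. We claim that
$g_{k_l}$ depends on coordinate $i$ within $B$.

Suppose not. Let $W$ be the subtree at $B$, let $m=m(B)$, and let $P'$ be the law
with density $g_{k_l}$. By \eqref{eq:size} and \eqref{eq:typ},
$m^s\le CL^4t_l$, so $m\le k_l\le M/2$. At least $M/2$ marked leaves lie outside
$B$.

Let $\xi$ be uniform on the $i$th side of $B$. Take the cells of $W$ whose $i$th
side contains $\xi$, and replace that side by the $i$th side of $B$. This gives a
binary partition $W_\xi$ of $B$ with $|W_\xi|\le m$. Since $B$ is cut along $i$,
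we have $\EE|W_\xi|\le m/2$. Since $g_{k_l}$ does not depend on coordinate $i$ in
$B$, we have $\EE S_{P'}(W_\xi)=S_{P'}(W)$. Substitute $W_\xi$ for $W$ in $T$,
apply \eqref{eq:exch} with $j=\lfloor(m-|W_\xi|)/L\rfloor$, and average. As
$m>4L$,
\begin{equation}\label{eq:loss}
S_P(W)-\EE S_P(W_\xi)\ge\Big(\frac m{2L}-1\Big)\gamma-I^{-3}\ge\frac m{5ML^3}.
\end{equation}

On the other hand, $|\sqrt{P(R)}-\sqrt{P'(R)}|\le\sqrt{\nu_l(B)}$ for every
$R\subset B$. Let $W'$ be $W$ or $W_\xi$. By \eqref{eq:lip}, the Cauchy--Schwarz
inequality and \eqref{eq:mass},
\[
|S_P(W')-S_{P'}(W')|\le
Cm\Big[\sqrt{\nu_l(B)\big(m^{-s}\nu_0(B)+2^{-L}\big)}+\nu_l(B)\Big]
\le\frac{Cm}{ML^{7/2}} .
\]
The last step uses \eqref{eq:typ}, $m\ge t(B)$ and
$k_l^{-s}t(B)^{2-s}\le L^{-8}$. For large $L$ this contradicts \eqref{eq:loss},
and the claim follows.

By the claim, some cell of the partition of $g_{k_l}$ has its $i$th side strictly
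inside that of $B$. So the $i$th side of $B$ is an interval bisected by one of the
$k_l-1$ cuts of that partition. Consequently, for either child of $B$, the pair
formed by $i$ and the child's $i$th side belongs to a fixed set $\mathcal I_l$
with at most $2k_l$ elements.

\smallskip\noindent\emph{Step 4: counting.} Let $\mathcal B$ consist of those
maximal nodes with $t(B)\le4L$ that contain a typical leaf. Then
$|\mathcal B|\ge M/(8L)$. For $B\in\mathcal B$ and a coordinate $i$, let $\tau_i$
be the value of $t$ at the last proper ancestor of $B$ that is cut along $i$, or
$\infty$ if there is none. Order the coordinates so that
$\tau_{i_1}\le\dots\le\tau_{i_p}$. Let $j$ be the first index with
$\tau_{i_j}>t_j$, or $j=p+1$ if there is none. By Step 3, for each $l<j$ the pair
formed by $i_l$ and the corresponding side of $B$ lies in $\mathcal I_l$. There
are at most $\prod_{l<j}2k_l=t_j/L^4$ choices of these pairs.

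If $j=p+1$, the pairs determine $B$. If $j\le p$, let $B'$ be the maximal node
containing $B$ with $t(B')\le t_j$. All cuts from $B'$ down to $B$ are along
$i_1,\dots,i_{j-1}$, so $B'$ and the pairs determine $B$. The parent of $B'$ has
depth below $3L$ and contains more than $t_j$ marked leaves. At each depth there
are at most $M/t_j$ such nodes, so there are at most $6LM/t_j$ choices of $B'$.
Altogether
\[
\frac M{8L}\le|\mathcal B|\le\frac{6pLM+t_{p+1}}{L^4}\le\frac{(6p+1)M}{L^3},
\]
which is false for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:risk}(b)]
Let $I=\lfloor n^{1/9}\rfloor$ and work on the event of Lemma \ref{lem:count}. By
\eqref{eq:lip}, every binary partition $T$ with at most $I$ cells satisfies
\[
|n^{-1}S_N(T)-S_P(T)|\le CI\sqrt{\log n/n}=o(I^{-3}).
\]
So Proposition \ref{prop:upper} applies to $\hat T$. Lemma \ref{lem:count} also
gives $\rho^2(\hat f_{\hat T},f_{\hat T})\le CI\log n/n$. Since $\rho^2\le2$ always,
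\[
\Risk(I)\le CL^{-s}+C\frac{I\log n}n+\frac2n\le Cn^{-s^3r^p/162}
\le Cn^{-r^{p+3}/21}.\qedhere
\]
\end{proof}

\end{document}
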